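# Moment matching without a fixed point in Energy-Based Models trained with non-convergent MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Agoritsas, Catania, Decelle and Seoane proved that an Energy-Based Model (EBM) trained with short Markov chains reproduces the moments of the data, provided that training reaches a fixed point. We remove this proviso for the moments conjugate to a table of biases indexed by a collective variable. Training is plain stochastic gradient ascent with a fixed run length $k$, the data are arbitrary, and samples are drawn from a random checkpoint. If single moves can always change the collective variable, no mixing assumption is needed. The error then tends to zero at every $k>0$ for samplers with unbounded rates, and is asymptotically $O(\log k/k)$, with a polynomial prefactor, for Metropolis and heat-bath dynamics. For arbitrary collective variables we obtain an error $O(1/k)$. Solvable models show that this order is optimal and that the average over checkpoints cannot be dropped.

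## 1. Introduction

EBMs describe data through the Gibbs measure of a learned energy. Their likelihood gradient contains an average over that measure, which is estimated by Markov Chain Monte Carlo (MCMC) runs that are usually far too short to equilibrate. Nevertheless, such models generate good samples when generation repeats the short run used in training (Nijkamp et al., 2019; Decelle et al., 2021).

The accepted explanation is moment matching. Theorem 3.1 of Agoritsas et al. (2023) states that, if training with irreducible and reversible chains reaches a fixed point, the short run reproduces the generalized moments of the data. Nijkamp et al. (2019) also assume convergence, and warn that the fixed-point equation may have no solution unless the data are smoothed. Süleymanoğlu (2026) describes how frozen chains can make the parameters drift linearly. These results do not guarantee moment matching when the fixed point is absent or unstable.

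Two neighboring algorithms match moments on average over time. Herding (Welling, 2009) does so when each step minimizes the energy globally, or searches locally from the best data point (Chen & Welling, 2016). For the algorithm of Wang & Landau (2001) at a constant learning rate, Jacob & Ryder (2014) prove that visit frequencies converge. They use a persistent chain whose proposal density is bounded below between all pairs of states. We take from these works the observation that sublinear growth of the parameters implies moment matching on average. Our chains, however, make local moves and restart at every update. Liu et al. (2024) show that slow chains are locally stationary at a typical time. We need a related property at a prescribed time, uniformly in parameters that may diverge.

In this paper, we prove moment matching for the unmodified training algorithm, without assuming that a fixed point exists or is reached. The energy contains a table of biases, and the matched moments are those of the table. With one entry per state, these determine the whole distribution. We first treat general samplers and an arbitrary additional energy, such as a neural network. We then use solvable models to show that the fixed-point hypothesis can fail in both ways. We also show that tables are the only linear families of energies with a guarantee for all samplers, data and initializations.

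## 2. Preliminaries: Short-run training of Energy-Based Models

As in Agoritsas et al. (2023), the state space $X$ is finite and the sampling time is continuous. Fix symmetric proposal rates $c_{xy}\ge0$ whose graph is connected, and put $r=\max_x\sum_y c_{xy}$. An energy $E$ defines the jump rates

$$
w_{xy}=c_{xy}\,g\big(e^{E(x)-E(y)}\big),\tag{1}
$$

where $g$ is positive, nondecreasing and satisfies $g(z)=z\,g(1/z)$. The chain is irreducible and reversible with respect to $p_\infty\propto e^{-E}$. Its law at time $k$, starting from $p_0$, is denoted $p_k$. Standard choices are the Metropolis rule $g(z)=\min(1,z)$, the two-state heat-bath rule $g(z)=z/(1+z)$, and the square-root rule $g(z)=\sqrt z$ (see Zanella, 2020).

A collective variable $\xi$ partitions $X$ into $m\ge2$ nonempty cells $C_j=\{\xi=j\}$. At training time $t$ the energy is

$$
E_t(x)=\theta_{\xi(x)}(t)+F_t(x).\tag{2}
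$$

We call $\theta\in\mathbb R^m$ the *table*. The remainder $F_t$ is any function determined by the past of the training. It may be zero, fixed, or a network trained at the same time by any rule.

The generalized moments conjugate to $\theta$ are the probabilities of the cells. Let $\mu(j)$ be the probability of $C_j$ under the data, and let $q_t(j)=p_k(C_j)$ for the energy $E_t$. With learning rate $0<\gamma\le1$, the usual update is

$$
\theta(t+1)=\theta(t)+\gamma\,(\hat q_t-\hat\mu_t).\tag{3}
$$

Here $\hat q_t$ and $\hat\mu_t$ are probability vectors whose conditional means given the past are $q_t$ and $\mu$. This covers any number of chains, any minibatch size, and the exact gradient. The sum of the entries of $\theta$ is conserved and does not affect (1), so we set it to zero.

To generate a sample after $T$ updates, we draw $t$ uniformly from $\{0,\dots,T-1\}$ and run the chain of $E_t$ from $p_0$ for time $k$. The total variation error in the law of $\xi$ is

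$$
\mathcal E_T=\frac12\Big\|\frac1T\sum_{t<T}q_t-\mu\Big\|_1 .
$$

Summing (3) shows that its empirical counterpart is

$$
\Delta_T=\frac{\|\theta(T)-\theta(0)\|_1}{2\gamma T}\le\frac{m}{\gamma T}\Big(\max_j\theta_j(T)-\min_j\theta_j(0)\Big).\tag{4}
$$

The vectors $\hat q_t-q_t$ and $\hat\mu_t-\mu$ are bounded martingale differences, each with mean squared Euclidean norm at most one. Hence

$$
\mathcal E_T-\Delta_T\to0\ \text{ almost surely},\qquad \mathbb E|\mathcal E_T-\Delta_T|\le\sqrt{m/T}.\tag{5}
$$

If training reaches a fixed point, then $\Delta_T\to0$, which recovers the moment matching of Agoritsas et al. Our task is to bound the growth of $\max_j\theta_j$ without that assumption. We write $\operatorname{osc}$ for the maximum minus the minimum.

## 3. Finite-time sampling: Moment matching without a fixed point

The argument has three steps. Probability currents at time $k$ are bounded in any landscape. A cell far above a neighboring cell is therefore almost empty. Finally, almost empty cells can hardly rise under (3), which limits the growth of the whole table.

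**First, we bound the currents.** Put $h=p_k/p_\infty$. The net current from $x$ to $y$ is

$$
J_{xy}=p_k(x)w_{xy}-p_k(y)w_{yx}=p_\infty(x)w_{xy}\,\big(h(x)-h(y)\big).
$$

If $A$ is a superlevel set of $h$, every current leaving $A$ is nonnegative. For any $R\ge\max\{2,\log(1/\min p_\infty)\}$, we claim that

$$
\sum_{x\in A,\,y\notin A}J_{xy}=-\frac{d}{ds}p_s(A)\Big|_{s=k}\le\frac{\min(|X|,\,2R)}{k}.\tag{6}
$$

Borwein & Erdélyi (1996) proved that any sum $f(s)=a_0+\sum_{i=1}^n a_ie^{\lambda_is}$ with real coefficients and exponents satisfies $|f'(k)|\le\frac{2n-1}{k}\max_{[0,2k]}|f|$. By reversibility, $p_s(A)-\frac12$ is such a sum with $n=|X|-1$, and this gives the bound $|X|/k$. The bound $2R/k$ is proved in Appendix A.

**Second, we show that high cells are depleted.** Call the partition *navigable* if there are a constant $c_0>0$ and a connected graph on the labels with the following property. Whenever $i$ and $j$ are adjacent, every $x\in C_j$ has a designated move to some $y\in C_i$ with $c_{xy}\ge c_0$. Let $D$ be the diameter of this graph, and let $b_t$ be the largest value of $|F_t(x)-F_t(y)|$ over designated moves. The partition into single states is always navigable. So is the partition by magnetization under single spin flips.

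Fix $G>0$. Say that $j$ is *blocked* at time $t$ if $\theta_j(t)-\theta_i(t)>G+b_t$ for some neighbor $i$, and *free* otherwise. If $j$ is blocked, each $x\in C_j$ has a designated $y$ with $E_t(x)-E_t(y)>G$. Either $J_{xy}\le0$, or (6) applies to $A=\{h\ge h(x)\}$. In both cases $J_{xy}\le|X|/k$, so

$$
p_k(x)=p_k(y)\frac{p_\infty(x)}{p_\infty(y)}+\frac{J_{xy}}{w_{xy}}\le e^{-G}+\frac{|X|}{c_0k\,g(e^G)}.
$$

Thus every blocked label satisfies $q_t(j)\le\rho$, with

$$
\rho=|X|e^{-G}+\frac{|X|^2}{c_0k\,g(e^G)}.\tag{7}
$$

When $g$ is bounded, the factor $|X|^2$ is too costly. For Metropolis and heat-bath dynamics with $\operatorname{osc}F_t\le b$, Appendix A shows that we may instead take

$$
G=3\Lambda,\qquad\rho=\frac{73\,m^2\Lambda}{c_0k},\qquad\Lambda=b+\log|X|+2\log(1+rk).\tag{8}
$$

**Third, we bound the growth of the table.** Fix $T$ and define

$$
M_j(t)=\sum_{s<t}\big(\hat q_s(j)-q_s(j)\big)\mathbf 1\{j\text{ blocked at }s\},
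$$

$$
\beta=2\gamma\max_{j,\,t\le T}|M_j(t)|,\qquad L=G+\max_{t<T}b_t+\beta+\gamma.
$$

The $M_j$ are martingales with bounded increments of conditional variance at most $\rho$. Hence $\beta=o(T)$ almost surely, and Doob's $L^2$ inequality gives $\mathbb E\beta\le4\gamma\sqrt{m\rho T}$. We prove that, on every trajectory,

$$
\Delta_T\le m\rho+\frac{m\big(\operatorname{osc}\theta(0)+(D+1)L\big)}{\gamma T}+2D\sqrt{\frac{mL}{\gamma T}}.\tag{9}
$$

For $\eta>0$, put $\varphi_j(t)=\theta_j(t)-(\gamma\rho+\eta)t$. If $j$ is blocked at all times $s,\dots,t-1$, then (3) gives

$$
\varphi_j(t)\le\varphi_j(s)+\beta-\eta(t-s).\tag{10}
$$

Let $H$ be the maximum of $\varphi_j(t)$ over all $j$ and $t\le T$, attained at $(j_0,t_0)$. Suppose first that $H>\max_j\theta_j(0)+DL$. We show that every label was nearly as high as $H$ shortly before $t_0$.

Assume $\varphi_j(t)\ge H-dL$ for some $0\le d<D$. Then $\varphi_j(t)>\varphi_j(0)+\beta$, so by (10) there is a last time $s<t$ at which $j$ was free. Applying (10) from $s+1$ to $t$, and using $\varphi_j(s+1)\le H$, gives

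$$
t-s\le1+DL/\eta,\qquad\varphi_j(s)\ge\varphi_j(s+1)-\gamma\ge\varphi_j(t)-\beta-\gamma.
$$

Since $j$ was free at time $s$, each neighbor $i$ satisfies $\varphi_i(s)\ge H-(d+1)L$.

Iterate this along shortest paths from $j_0$, and put $\tau=D+D^2L/\eta$. Every label $i$ then has a time $t_i\in[t_0-\tau,t_0]$ with $\theta_i(t_i)\ge\varphi_i(t_i)\ge H-DL$. In one update, the data term subtracts a total of $\gamma$ from the entries. Therefore

$$
0=\sum_i\theta_i(t_0)\ge m(H-DL)-\gamma\tau.
$$

Recall that $D<m$, $\gamma\le L$ and $\max_j\theta_j(0)\ge0$. Whether or not our supposition on $H$ holds, we obtain

$$
H\le\max_j\theta_j(0)+(D+1)L+\frac{\gamma D^2L}{m\eta}.
$$

Finally, $\max_j\theta_j(T)\le H+(\gamma\rho+\eta)T$. Choosing $\eta=D\sqrt{\gamma L/(mT)}$ and using (4) proves (9).

**Theorem 3.1.** *Consider the training (3) with a navigable partition. The following holds for every data distribution, initial law $p_0$, initial table $\theta(0)$, learning rate $\gamma\in(0,1]$ and run length $k>0$.*

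*(a) If $g$ is unbounded, then $\mathcal E_T\to0$ almost surely on the event $b_t=o(t)$. For the square-root rule with $b_t\le b$,*

$$
\mathbb E\,\mathcal E_T\le\frac{m\big(\operatorname{osc}\theta(0)+(D+1)L_T\big)}{\gamma T}+3D\sqrt{\frac{mL_T}{\gamma T}},
$$

*where $L_T=b+5+2\log\big[T|X|^3\big(1+\frac1{c_0k}\big)\big]$.*

*(b) For Metropolis or heat-bath dynamics with $\operatorname{osc}F_t\le b$, almost surely*

$$
\limsup_{T\to\infty}\mathcal E_T\le\frac{73\,m^3\,\big(b+\log|X|+2\log(1+rk)\big)}{c_0k}.
$$

For the proof, fix $G$. On the event $b_t=o(t)$ we have $L=o(T)$ almost surely, so (5) and (9) give $\limsup\mathcal E_T\le m\rho$. With (8), this is (b). With (7) and $G\to\infty$ through the integers, it is the first claim of (a).

For the square-root rule, take $G=L_T-b-5$. Then (7) gives $\rho\le1/(mT)$, so $\mathbb E\beta\le4$ and $\mathbb EL\le L_T$. Take expectations in (9), and use Jensen's inequality and (5). The remaining terms $1/T+\sqrt{m/T}$ are at most $D\sqrt{mL_T/(\gamma T)}$. ∎

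No mixing time enters the theorem. As an example, take $N$ spins with unit-rate flips and let $\xi$ be the magnetization, so that $m=N+1$, $D=r=N$ and $c_0=1$. Let $F_t$ be any energy with oscillation $O(N)$, however glassy. Part (b) gives an asymptotic error $O(N^3(N+\log k)/k)$ for $k\ge1$.

In part (a), the run length enters only through a logarithm. The unbounded rates also need not make a run expensive. When $F_t=0$, at most $m-1$ strictly downhill jumps can occur in a row, and the other jumps of the square-root rule have total rate at most $r$. A run then makes at most $m(1+rk)$ jumps on average, whatever the table.

Navigability can be dropped at the price of a constant that depends on the sampler. Suppose $F_t=F$ is fixed. Let $\nu_j$ be the law proportional to $e^{-F}$ on $C_j$, and let $\nu=\frac1m\sum_j\nu_j$ be the flat-histogram measure. For a positive law $p$ and a signed measure $\sigma$ of total mass zero, define

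$$
\mathcal D_p(f)=\frac12\sum_{x,y}c_{xy}\,p(x)\,g\!\left(\frac{p(y)}{p(x)}\right)\big(f(x)-f(y)\big)^2,\qquad\|\sigma\|_p=\sup_{\mathcal D_p(f)\le1}\sigma(f).
$$

Let $\kappa$ be the largest value of $\|\alpha-\alpha'\|_\nu^2$ over $\alpha,\alpha'\in\{\nu_1,\dots,\nu_m,p_0\}$. It is finite and does not depend on the data. When the cells are single states, it is the largest commute time of the chain with constant energy.

**Theorem 3.2.** *Let $F_t=F$ be fixed, and put $u_j=\theta_j(0)-\log\sum_{x\in C_j}e^{-F(x)}$. For every partition, sampler (1), data distribution and $k>0$,*

$$
\mathbb E\,\mathcal E_T\le\frac{m^\gamma\kappa}{k}+\frac{m\big(\operatorname{osc}u+\log m+\log(1+\gamma T)\big)}{\gamma T}+\sqrt{\frac mT},
$$

*and $\limsup_T\mathcal E_T\le m^\gamma\kappa/k$ almost surely.*

The proof is in Appendix B. The factor $m^\gamma$ is at most $e$ when $\gamma\le1/\log m$. For the magnetization with $F=0$, uniform $p_0$ and Metropolis flips, the same appendix gives $\kappa\le2(N+1)(1+\log N)$. At such learning rates, a run length $O(\epsilon^{-1}N\log N)$ therefore gives asymptotic error at most $\epsilon$ for every dataset.

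## 4. Solvable models

We now examine models in which the training can be followed directly. They show how the fixed-point hypothesis fails and which restrictions in Section 3 are needed.

### 4.1. Exact results for a three-state chain

Take $X=\{1,2,3\}$, $c_{12}=c_{23}=1$, $c_{13}=0$ and $F=0$. The cells are single states, every run starts at state 1, and the gradient is exact.

**Theorem 4.1.** *Consider Metropolis dynamics with $k\ge1$ and $\mu=(\frac12,\delta,\frac12-\delta)$, where $0\le\delta<\frac12$. There is no fixed point if $10\delta k\le1$. Starting from $\theta(0)=0$, we have $\mathcal E_T\ge\frac1{86k}-\delta$ for every $T$.*

By reversibility, the return probability $p_s(1)$ is nonincreasing in $s$. Since $\frac d{ds}p_s(2)\ge w_{12}p_s(1)-2p_s(2)$, every table satisfies

$$
q(2)\ge\tfrac12(1-e^{-2})\,w_{12}\,q(1)\ge0.43\,w_{12}\,q(1).\tag{11}
$$

At a fixed point, $\frac12=1-q(1)\le kw_{12}$. Then (11) gives $\delta>1/(10k)$, which proves the first claim.

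Next put $a=\theta_2-\theta_1$. One update changes $a$ by $\gamma(q(2)-\delta-q(1)+\frac12)\le\frac32$. If $a\ge\log(4k)$, then $q(1)\ge\frac34$ and the change is nonpositive. Hence $a\le\log(4k)+\frac32$ throughout training, so $w_{12}\ge1/(18k)$. Averaging (11) over time gives

$$
\delta+\mathcal E_T\ge\frac{\frac12-\mathcal E_T}{42k}.
$$

It follows that $\delta+\mathcal E_T\ge1/(84k+2)\ge1/(86k)$. ∎

Thus the order $1/k$ in Theorem 3.2 is optimal, and the dependence on $k$ in Theorem 3.1(b) is optimal up to the logarithm. For $\delta=0$, the fixed-point theorem applies at no $k\ge1$, while both of these theorems apply.

A fixed point that exists need not be reached either.

**Theorem 4.2.** *Consider the square-root rule. For every sufficiently small $k$ there is a strictly positive $\mu$ for which training has exactly one fixed point, but, for every $\gamma$ and Lebesgue-almost every $\theta(0)$, the sequence $q_t$ does not converge to $\mu$.*

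Appendix C proves this by showing that the fixed point is repelling. Theorem 3.1(a) still gives $\mathcal E_T\to0$, so its conclusion cannot be strengthened to the last checkpoint. The example is qualitative, since two entries of $\mu$ are very small.

### 4.2. Exact results on Boltzmann machines and linear energies

Because $F_t$ may grow in Theorem 3.1(a), the theorem can be applied repeatedly to a sum of tables.

**Theorem 4.3.** *Let $g$ be unbounded and $E(x)=\sum_{a=1}^n\theta^a_{\xi_a(x)}$, with each table trained by (3). Suppose that each $\xi_a$ is navigable and that its designated moves leave $\xi_{a+1},\dots,\xi_n$ unchanged. Then, for all data and all $k>0$, the errors of all $n$ tables tend to zero almost surely.*

We argue by induction on $a$. By (4) and (5), the claim for the earlier tables implies that their entries are $o(t)$. Apply Theorem 3.1(a) to table $a$, with $F_t$ the sum of all the others. Its hypothesis holds because $b_t\le\sum_{a'<a}\operatorname{osc}\theta^{a'}(t)=o(t)$. ∎

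This covers the zero-field Boltzmann machine on any forest, with single spin flips. Root the trees and order the edges by decreasing depth. For the edge from $v$ to its parent $v'$, take $\xi=x_vx_{v'}$ and designate the flip of $v$. The update (3) is then the usual update of the coupling, with learning rate $\gamma/2$. All edge correlations are therefore matched at every run length.

The structure of the moves matters here. If the distinct values of a feature map $f:X\to\mathbb R^d$ are affinely independent, the energies $\theta\cdot f+\text{const}$ are exactly the tables on the level sets of $f$. Theorem 3.2 then applies in the table parametrization. Every other linear family fails for some sampler.

**Theorem 4.4.** *Let $E=\theta\cdot f$, where the distinct values of $f$ are affinely dependent, and suppose $g(0^+)=0$. There exist connected proposal rates, an initial law, a data distribution and $a>0$ with the following property. For every $k$ and $\gamma$, exact-gradient training from some $\theta(0)$ keeps the time-averaged mean of $f$ at distance at least $a$ from its data mean, for all $T$.*

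An affine dependence gives two laws on the values of $f$ with disjoint supports and the same mean $z$. Choose the data so that, with $v=z-\langle f\rangle_{\rm data}$, the scalar product with $v$ separates all distinct values of $f$. This is possible because it excludes only finitely many proper affine subspaces of their affine hull. Let $x^*$ maximize $v\cdot f$. One of the two laws gives no mass to $f(x^*)$; lift it to a law $p_0$ on $X$. Let the proposal graph be the star centered at $x^*$, with unit rates.

Choose a ball $B$ around $v$, of radius at most $|v|/2$, such that $v'\cdot(f(x^*)-f(x))>0$ for all $v'\in B$ and $x\in\operatorname{supp}p_0$. Suppose that

$$
\theta\cdot\big(f(x^*)-f(x)\big)\ge W\qquad\text{for all }x\in\operatorname{supp}p_0 .
$$

A run then moves with probability at most $k\,g(e^{-W})$. For $W$ large, the gradient $\langle f\rangle_{p_k}-\langle f\rangle_{\rm data}$ lies in $B$, so the update preserves the displayed inequalities. Starting from a large multiple of $v$, all gradients and all their averages lie in $B$. Take $a=|v|/2$. ∎

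## 5. Conclusions

For the moments of a table of biases, short-run training needs no fixed point. Finite runs deplete any cell that stands far above a neighbor, and this local property controls the growth of the table. The average over checkpoints then matches the data in the limit when the rates are unbounded, and up to an error of essentially optimal order in $k$ for Metropolis and heat-bath dynamics.

The theorem of Agoritsas et al. applies to every parametrization, whereas ours does not control the moments conjugate to the parameters of a general $F_t$. Theorem 4.4 shows that some restriction on the model is unavoidable once the fixed-point hypothesis is removed. We leave open the case of Langevin dynamics on continuous spaces, and whether most individual checkpoints are accurate when $k$ is large.

## A. Currents and blocked cells for bounded rates

**The bound $2R/k$ in (6).** We use the classical interpolation argument for symmetric Markov semigroups (Stein, 1970). By the spectral expansion, $f(z)=p_z(A)$ is entire. For $\operatorname{Re}z\ge0$,

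$$
|f(z)|\le\|p_0/p_\infty\|_{L^2(p_\infty)}\le e^{R/2},
$$

while $|f|\le1$ on the positive real axis. The three-lines theorem, applied to $f(e^\zeta)$ on the strips $0\le\pm\operatorname{Im}\zeta\le\pi/2$, gives $|f(z)|\le e^{R|\arg z|/\pi}$.

The disc with center $k$ and radius $k\sin(\pi/R)\ge2k/R$ lies in the sector $|\arg z|\le\pi/R$. Cauchy's estimate therefore gives $|f'(k)|\le eR/(2k)\le2R/k$.

**Proof of (8).** Let $i,j$ be adjacent with $\theta_j-\theta_i\ge3\Lambda$. Since the table may be arbitrarily large, we first compress it. Sort its entries, and shorten to $3\Lambda$ every gap between consecutive entries that exceeds $3\Lambda$.

Each difference of two entries is then either unchanged, or has the same sign and absolute value at least $3\Lambda$ both before and after. In the second case, the corresponding energy differences have absolute value at least $3\Lambda-b\ge2\Lambda$. Both values of $g$ then lie in $[0,e^{-2\Lambda}]$, or both lie in $[1-e^{-2\Lambda},1]$. So each rate changes by at most $c_{xy}e^{-2\Lambda}$. By Duhamel's formula, $p_k$ changes in total variation by at most

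$$
rk\,e^{-2\Lambda}\le\frac1{c_0k}.
$$

We now work with the compressed table. It still satisfies $\theta_j-\theta_i\ge3\Lambda$. Moreover,

$$
\ell_x:=\log\frac1{p_\infty(x)}\le3(m-1)\Lambda+b+\log|X|\le3m\Lambda,
$$

so (6) holds with $R=3m\Lambda$.

States with $p_k(x)\le e^{-\Lambda}$ have total mass at most $(1+rk)^{-2}\le1/(c_0k)$. Let $S$ be the set of the remaining states of $C_j$. For $x\in S$ with designated $y\in C_i$, we have

$$
\log h(y)\le\ell_y\le\ell_x-2\Lambda,\qquad\log h(x)>\ell_x-\Lambda.
$$

Thus the edge $(x,y)$ leaves $A_s=\{h>e^s\}$ for all $s\in(\ell_x-2\Lambda,\ell_x-\Lambda)$. This interval has length $\Lambda$ and lies in $[0,R]$. Since $w_{xy}\ge c_0/2$ and $h(y)/h(x)\le e^{-\Lambda}\le\frac12$,

$$
J_{xy}=p_k(x)w_{xy}\Big(1-\frac{h(y)}{h(x)}\Big)\ge\frac{c_0}4\,p_k(x).
$$

Integrating (6) for $A_s$ over $s\in[0,R]$ gives $\frac14\Lambda c_0\,p_k(S)\le2R^2/k$. Hence $p_k(S)\le72m^2\Lambda/(c_0k)$. Adding the two earlier errors, and using $m^2\Lambda\ge4\log2>2$, proves (8). ∎

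## B. Proof of Theorem 3.2

Fix a table, and write $P_j=p_\infty(C_j)$ and $P_*=\min_jP_j$. Then $p_\infty=\sum_jP_j\nu_j\ge mP_*\nu$.

The function $(a,a')\mapsto a\,g(a'/a)$ is symmetric, homogeneous of degree one and nondecreasing in $a'$, hence also in $a$. It follows that $\mathcal D_{p_\infty}\ge mP_*\mathcal D_\nu$, a form of Rayleigh monotonicity (Doyle & Snell, 1984). By convexity of the norm,

$$
\|\nu_j-p_\infty\|_{p_\infty}^2\le\frac{\kappa}{mP_*},\qquad\|p_0-p_\infty\|_{p_\infty}^2\le\frac\kappa{mP_*}.
$$

Let $\phi_\alpha$ be the nonconstant orthonormal eigenfunctions of the generator in $L^2(p_\infty)$, with eigenvalues $-\lambda_\alpha<0$. Then $\|\sigma\|_{p_\infty}^2=\sum_\alpha\sigma(\phi_\alpha)^2/\lambda_\alpha$, and

$$
\frac{q(j)}{P_j}-1=\sum_\alpha e^{-k\lambda_\alpha}\,p_0(\phi_\alpha)\,\nu_j(\phi_\alpha).
$$

Using $p_\infty(\phi_\alpha)=0$, the bound $e^{-k\lambda}\le1/(ek\lambda)$ and Cauchy–Schwarz, we obtain

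$$
q(j)\le P_j+\delta\,\frac{P_j}{P_*},\qquad\delta=\frac\kappa{emk}.\tag{12}
$$

Put $u_j(t)=\theta_j(t)-\log\sum_{C_j}e^{-F}$, shifted by a constant so that $\sum_ju_j(t)=0$. Then $P_j=e^{-u_j}/\sum_ie^{-u_i}$, and the denominator is at least $m$. Define

$$
S=\sum_je^{u_j/\gamma},\qquad Y=S^\gamma\ge e^{\max u}.
$$

By (12), $e^{u_j}q(j)\le1/m+\delta Y$. In one update, $e^{u_j/\gamma}$ is multiplied by at most $e^{\hat q(j)}\le1+(e-1)\hat q(j)$. Hölder's inequality gives $\sum_je^{u_j(1/\gamma-1)}\le m^\gamma S/Y$. Therefore

$$
\mathbb E[S_{t+1}\mid\text{past}]\le S_t\Big[1+(e-1)m^\gamma\Big(\delta+\frac1{mY_t}\Big)\Big].
$$

Put $a=(e-1)\gamma m^\gamma$. Concavity of $s\mapsto s^\gamma$ gives $\mathbb EY_{t+1}\le(1+a\delta)\,\mathbb EY_t+a/m$. Since $Y_0\le m^\gamma e^{\max u(0)}$, $\max u(0)\ge0$ and $e-1\le m$,

$$
\mathbb EY_T\le e^{a\delta T}\Big(Y_0+\frac{aT}m\Big)\le e^{a\delta T}\,m^\gamma e^{\max u(0)}(1+\gamma T).
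$$

Inequality (4) also holds with $u$ in place of $\theta$, and $\max u(T)\le\log Y_T$. Since $ma\delta/\gamma\le m^\gamma\kappa/k$, Jensen's inequality and (5) give the bound in expectation. By Markov's inequality and Borel–Cantelli, $Y_T\le T^2\,\mathbb EY_T$ for all large $T$ almost surely. This gives the second claim. ∎

For the magnetization example, index the cells by the number $j$ of up spins. Under $\nu$, all edges between $C_j$ and $C_{j+1}$ have the same conductance, and their total conductance is $K_j=\min(j+1,N-j)/(N+1)$. The difference $\nu_{j+1}(f)-\nu_j(f)$ is the average increment of $f$ over these edges. The uniform law $p_0$ is a mixture of the $\nu_j$, so Cauchy–Schwarz gives

$$
\kappa\le\sum_{j=0}^{N-1}K_j^{-1}\le2(N+1)(1+\log N).
$$

## C. Proof of Theorem 4.2

Use the coordinates $u=kw_{12}$ and $v=kw_{23}$, which determine the table. The reverse rates satisfy $kw_{21}=k^2/u$ and $kw_{32}=k^2/v$. The law at time $k$ is thus a real-analytic function $Q(u,v;k)$, which extends to $k=0$ with

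$$
Q_1=e^{-u},\qquad Q_2=ue^{-u}I_0,\qquad I_n=\int_0^1s^ne^{-(v-u)s}\,ds.
$$

At $k=0$ this map is injective, because $Q_1$ determines $u$ and $Q_2$ decreases strictly in $v$. Its Jacobian is triangular with negative diagonal entries. Choose the data $\mu=Q(30,36;k)$.

**The fixed point is unique.** Bounding the probabilities of the two forward jumps gives $u\ge1-Q_1$ and $v\ge Q_3$. The current bound (6) gives

$$
uQ_1\le3+k^2/u,\qquad vQ_2\le3+k^2/v.
$$

So if $Q$ stays in a compact subset of the open simplex, $(u,v)$ stays in a compact subset of $(0,\infty)^2$, uniformly for $k\le1$.

Suppose that other fixed points existed along a sequence $k\to0$. By compactness and injectivity at $k=0$, they would converge to $(30,36)$. This contradicts the inverse function theorem for $(u,v,k)\mapsto(Q_1,Q_2,k)$ at $(30,36,0)$. The fixed point is therefore unique for small $k$. By the same compactness, $q_t\to\mu$ would force $(u_t,v_t)\to(30,36)$.

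**The fixed point is repelling.** In the coordinates $(\log u,\log v)$, one update is a real-analytic map $\Phi$ with Jacobian $\mathrm{Id}+\gamma A$, where

$$
A=\frac12\begin{pmatrix}1&-1\\1&2\end{pmatrix}\frac{\partial(Q_1,Q_2)}{\partial(\log u,\log v)}.
$$

At $k=0$ we have $\det A>0$ and

$$
\operatorname{tr}A=\tfrac12\,ue^{-u}\big[(u-1)I_0-(u+2v)I_1-1\big].
$$

At $(30,36)$, $I_0=(1-e^{-6})/6>0.166$ and $I_1<1/36$. The bracket therefore exceeds $29\cdot0.166-102/36-1>0$. By continuity, both eigenvalues of $A$ have positive real part for small $k$. Both eigenvalues of $\mathrm{Id}+\gamma A$ then have modulus greater than one, for every $\gamma>0$.

In a suitable norm, $\Phi$ strictly increases the distance from the fixed point in a punctured neighborhood of it. An orbit can thus converge to that point only by landing on it after finitely many steps. For each $t$, the initial conditions that land on it at step $t$ form the zero set of a real-analytic map. This map is not identically zero, because the Jacobian of $\Phi^t$ at the fixed point is invertible. Each such set has measure zero, and so does their union. ∎
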